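# Approximation Algorithms for Capacitated Multi-Item Lot-Sizing with Fixed Item Ordering Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider lot-sizing for $N$ items over $T$ periods, where the items share a hard capacity in each period and every item incurs its own fixed cost whenever it is ordered. Levi, Lodi and Sviridenko gave a 2-approximation for the uniform-capacity problem without item ordering costs, and left the model with these costs open.

We assume time-independent item ordering costs, additive holding costs, and integer data bounded by $B$. The item costs may differ arbitrarily from item to item. We give a randomized $O(\log^6(NTB))$-approximation in quasi-polynomial time and, for every fixed $\varepsilon>0$, an $O((NT)^{\varepsilon}\log^4(NTB))$-approximation in polynomial time. No capacity is violated. The guarantees hold in two settings:

- **(a)** There is no joint ordering cost, and the capacities and per-unit ordering costs are arbitrary. This is the classical capacitated lot-sizing problem. A logarithmic loss is unavoidable here in polynomial time, unless P = NP.
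- **(b)** There is a time-independent joint ordering cost, the capacity is uniform, and there are no per-unit ordering costs. This is the capacitated joint replenishment problem.

The algorithm is based on a new linear program that records what each order displaces and how the displaced units are ordered again.

## 1 Introduction

When several products share a machine or a vehicle, two forces determine their lot sizes. Fixed costs favor a few large lots of each product, while the shared capacity limits which lots can be placed in the same period. Each force is well understood in isolation. Constant approximations are known for multi-item models with item ordering costs and no capacities [12], and for models with hard capacities and no item ordering costs [11, 13].

The model with both features goes back to Manne [16] and is a standard model of production planning. Levi, Lodi and Sviridenko [11] close their paper by observing that their flow-cover relaxation has an unbounded integrality gap for it, and they ask for strong relaxations and approximation algorithms. In this paper we provide both. To the best of our knowledge, these are the first subpolynomial worst-case guarantees for the problem with arbitrary item ordering costs.

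**The model.** The items are $i=1,\dots,N$ and the periods are $1,\dots,T$. A *demand point* $j=(i,t)$ asks for $d_j>0$ units of item $i$ by period $t$, and it may be split among several periods. At most $C_s$ units in total can be ordered in period $s$. There are three kinds of cost.

- Ordering any positive amount of item $i$ in period $s$ is called a *setup* $(i,s)$. It incurs the *item ordering cost* $K^i$.
- Every period with at least one setup incurs the *joint ordering cost* $K^0$.
- A unit ordered in period $s\le t$ for $(i,t)$ incurs the *variable cost* $c_{is}+\sum_{r=s}^{t-1}h_{ir}$, where $c_{is}$ is a per-unit ordering cost and $h_{ir}$ is a holding cost.

A *plan* meets all demands on time within the capacities, and OPT is the least cost of a plan. All data are nonnegative integers bounded by $B\ge 1$, and we write $L=\log_2(2NTB)$. We assume that a plan exists and that every item has a demand point. Thus $\mathrm{OPT}\ge\sum_iK^i$.

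**Literature review.** Without item ordering costs, the best published ratios are 2 for uniform capacities [11] and 10 for non-uniform capacities [13]. Both results allow time-dependent joint costs and non-additive holding costs. Without capacities, one obtains the joint replenishment problem (JRP). It has a 2-approximation due to Levi, Roundy and Shmoys [12], later improved to 1.791 [5].

For the combined model, Manne [16] and Bitran and Matsuo [6] bound the error of basic LP solutions, which is small when the items far outnumber the periods. Federgruen, Meissner and Tzur [9] prove asymptotic optimality of a heuristic when the parameters are uniformly bounded. Gayon et al. [10] allow capacities at individual retailers. Lu, Ren and Liu [15] study an online JRP in which any number of capacitated batches may leave at once. Neither of the last two models has a hard capacity shared by the items.

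If every item has a single demand, due in period $T$, setting (a) contains the fixed charge transportation problem with sink-independent fixed costs. Chen, Li and Liang [8] proved logarithmic hardness for that problem. Our upper bounds apply to it as well.

**Our results and techniques.** The main result is the following.

**Theorem 1.1** *Let $K^0=0$. Suppose the items are partitioned into $m$ classes, and within each class the largest item ordering cost is at most $\lambda\ge1$ times the smallest. Then a plan of cost $O(\lambda m^2L^4)\cdot\mathrm{OPT}$ can be found in expected time $(2NT)^{O(m)}L^{O(1)}$.*

The cost bound holds on every run. One subroutine, taken from [14], uses real arithmetic, and we count its arithmetic operations. The second result shows that a joint cost adds only a constant factor when the capacity is uniform.

**Theorem 1.2** *Let $C_s=C$ and $c_{is}=0$ for all $i$ and $s$. Given a plan whose cost, excluding joint ordering costs, is $Z$, one can find in polynomial time a plan of total cost at most $3Z+12\,\mathrm{OPT}$.*

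**Corollary 1.3** *In settings (a) and (b), for every $m\ge1$, there is an $O((NT)^{1/m}m^2L^4)$-approximation with expected running time $(2NT)^{O(m)}L^{O(1)}$. In particular, $m=\lceil\log_2(2NT)\rceil$ gives the ratio $O(L^6)$ in quasi-polynomial time.*

The difficulty is that a large lot of an expensive item may fit only after cheaper items have been moved out of its period. These items need new setups, which may displace still cheaper items, and so on. Our LP has a variable for every such chain of lots, and it imposes the capacity constraints conditionally on each chain.

We round the LP from the most expensive class down. The rounding preserves flow conservation exactly, but may double the load of a period. We therefore apply only a quarter of the rounded change, which keeps the solution feasible and removes a quarter of the unmet demand. After $O(L)$ rounds all demand can be met. Exact conservation costs a constant number of extra setups per conservation constraint. To keep these constraints few, we impose them only at *checkpoints*, which are chosen adaptively and charged to the LP.

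Several ingredients have precedents. LPs indexed by paths and rounded from the top down were used for max-min allocation by Bateni, Charikar and Guruswami [4]; see also [7]. Relaxations built around a current partial solution appear in [1, 2]. Counting fractional variables against linking constraints is Manne's idea [16]. The use of discrepancy methods [14] to preserve some constraints exactly and others approximately is developed in [3].

Section 2 presents two lower bounds. Section 3 develops the LP, and Section 4 gives the rounding algorithm and proves Theorem 1.1. Section 5 treats the joint ordering cost.

## 2 Complexity

We first make the obstacle noted in [11] explicit. Take $K^0=0$, $c_{is}=0$, capacity $T$ in every period, and two items. Item 1 has $K^1=0$, holding cost 1, and demand $T-1$ in every period. Item 2 has $K^2=1$, no holding cost, and demand $T$ in the last period.

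If $q>0$ units of item 2 are ordered in period $s$, then at least $q-1$ units of item 1 must be carried into $s$. Together with the setup, this costs at least $q$. Hence $\mathrm{OPT}\ge T$.

A fractional solution of cost 1 orders item 1 just in time, and orders one unit of item 2 with a $1/T$ fraction of a setup in every period. Its quantities form a plan, so it satisfies all flow-cover inequalities. For each item it is also an average of feasible single-item plans, so it satisfies every valid single-item inequality. The gap of all these inequalities together is therefore at least $T$.

The next theorem is due to Chen, Li and Liang [8]. We include a short reduction in our notation.

**Theorem 2.1** *For some constant $c>0$, it is NP-hard to approximate the problem in setting (a) within a factor $cL$.*

**Proof:** Take a set cover instance with $n$ elements and $k$ sets. Create a period of capacity $|S|$ for each set $S$, and a period of capacity 1 for each element. There are no holding costs, and all demands are due in the last period.

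Each set $S$ has an item with demand $|S|$ and no ordering cost. Its per-unit cost is zero in the period of $S$ and in the periods of the elements of $S$. One extra item has demand $n$, ordering cost 1, and per-unit cost zero in the periods of the sets. All other per-unit costs are $k+1$. Total demand equals total capacity.

Any plan can be made integral at no extra cost, and an integral plan of cost at most $k$ pays no per-unit costs. In such a plan, each element period is filled by the item of a set containing that element. This leaves room in the period of that set, which only the extra item can fill. So the setups of the extra item form a cover. Conversely, a cover gives a plan whose cost is at most its size. The claim follows from the logarithmic hardness of set cover [17]. ■

## 3 A Displacement-Based LP Relaxation

In Sections 3 and 4 we have $K^0=0$. We assume that some $K^i$ is positive, since otherwise the problem is a minimum cost flow problem. Nothing is ordered in periods with $C_s=0$, and we omit them from the definitions of lots and loads.

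### 3.1 Schedules and moves

Add a dummy period 0 with unlimited capacity, no setup costs and $c_{i0}=h_{i0}=0$. A *schedule* $x$ assigns $x_{js}\ge0$ units of each demand point $j=(i,t)$ to the periods $s=0,\dots,t$, so that $\sum_sx_{js}=d_j$ and the capacities are respected. Its *shortage* is $U(x)=\sum_jx_{j0}$. Thus a plan is a schedule without shortage.

Let $X_{is}$ be the total amount of item $i$ that $x$ places in period $s$, and let $w_{is}=c_{is}+\sum_{r=s}^Th_{ir}$. The variable cost of $x$ is
$$H(x)=\sum_i\sum_{s\ge0}w_{is}X_{is}-\text{(a constant independent of }x).$$

Each item $i$ has a set $G_i\subseteq\{0,\dots,T\}$ of *checkpoints*, which contains $0$ and $T$. A *hub* is an item together with one of its checkpoints. The hub of a demand point $j=(i,t)$ is given by the last checkpoint of $i$ at or before $t$. The periods after that checkpoint and up to $t$ are *local* for $j$. The *local service* of $j$ is the sum of $x_{js}$ over these periods.

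Fix a schedule $x$ and the checkpoints. For a hub $g$, let $x_s(g)$ be the sum of $x_{js}$ over the demand points whose hub is $g$. A *move* $v$ is a nonnegative vector with four kinds of components. Each component may *draw* demand from one hub and *deliver* demand to others.

- The *regular lot* $(i,s)$, for $s\ge1$, has a quantity $q_{is}$. It draws this quantity from the first hub of $i$ at or after $s$.
- The *local lot* $(i,s)$, for $s\notin G_i$, consists of quantities $u_{js}$, one for each demand point $j$ of item $i$ for which $s$ is local. It draws their sum from the last hub of $i$ before $s$. This is the hub of all these demand points.
- The *transfer* at a hub $g$ with a positive checkpoint draws $f_g$ units from $g$ and delivers them to the preceding hub of the same item.
- The *idle amount* $\iota_s$, for $s\ge1$, draws nothing.

Lots and idle amounts displace the present contents of their period proportionally. That is, each of their units in period $s$ delivers $x_s(g)/C_s$ units to every hub $g$. Define the linear functions
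$$\varphi_s(v)=\frac1{C_s}\Big(\sum_iq_{is}+\sum_ju_{js}+\iota_s\Big),\qquad \psi_j(v)=\frac1{d_j}\sum_su_{js},$$
and let $b_g(v)$ be the amount delivered to $g$ minus the amount drawn from $g$. The move is *balanced* if $b_g(v)+x_0(g)=0$ for every hub $g$. Finally, define the affine function
$$H(x;v)=H(x)-\sum_iw_{i0}X_{i0}+\sum_i\sum_{s\ge1}w_{is}\Big(q_{is}+\sum_{j\text{ of item }i}u_{js}-\varphi_s(v)X_{is}\Big).$$

The next lemma shows that a move can be used even if it overloads the periods by a factor of two.

**Lemma 3.1** *Suppose that the local service of every $j$ in $x$ is at most $d_j/2$. Let $v$ be balanced, with $\varphi_s(v)\le2$ and $\psi_j(v)\le2$ for all $s$ and $j$. Then there is a schedule $x'$ that uses only setups of $x$ and $v$, such that*
$$U(x')=\tfrac34U(x),\qquad H(x')=\tfrac34H(x)+\tfrac14H(x;v),$$
*and $x'_{js}\le x_{js}+u_{js}/4$ whenever $s$ is local for $j$.*

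**Proof:** Write $\varphi_s=\varphi_s(v)$ and put $\varphi_0=1$. Retain a fraction $1-\varphi_s/4$ of everything in period $s$, and add one quarter of every lot of $v$. The load of a period $s\ge1$ is then at most $(1-\varphi_s/4)C_s+\varphi_sC_s/4=C_s$. The formulas for $U$ and $H$ follow from these quantities. It remains to assign the quantities to the demand points.

For $s$ local for $j$, set $x'_{js}=(1-\varphi_s/4)x_{js}+u_{js}/4$. The local service of $j$ is at most $d_j/2+2d_j/4=d_j$. Let $D_g\ge0$ be the total demand that remains unassigned at the demand points of hub $g$. Let $Y_g$ be the retained non-local supply of these demand points. Let $u(g)$ and $q(g)$ be the amounts drawn from $g$ by local and regular lots. Let $g^+$ be the next hub of the same item, and take nonexistent transfers to be zero. Then
$$D_g-Y_g=\tfrac14\Big(\sum_{s\ge0}\varphi_sx_s(g)-u(g)\Big)=\tfrac14\big(q(g)+f_g-f_{g^+}\big),$$
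where the second equality is the balance condition.

Give hub $g$ the supply $Y_g+q(g)/4$, all of which is ordered no later than its checkpoint. Send $f_g/4$ units forward to $g$ from the preceding hub. By the last display, this flow leaves exactly $D_g$ units at each hub $g$. A path decomposition therefore serves all remaining demand on time, from non-local periods. ■

**Lemma 3.2** *An optimal plan $x^*$ induces a balanced move $v^*$ with $\varphi_s(v^*)=1$, $\psi_j(v^*)\le1$ and $H(x;v^*)=H(x^*)$. It has at most two positive lots for each setup of $x^*$, and no others.*

**Proof:** If $s$ is local for $j$, put $u_{js}=x^*_{js}$. Otherwise add $x^*_{js}$ to the regular lot of the item in period $s$, and to the transfers that lead from the hub of $j$ back to the hub of that lot. Choose the idle amounts so that $\varphi_s=1$.

The net amount drawn from a hub by lots and transfers is the total demand of its demand points. Since $\varphi_s=1$, this equals $x_0(g)$ plus the amount delivered to it by displacement. Hence $v^*$ is balanced. Substituting $\varphi_s=1$ gives $H(x;v^*)=H(x^*)$. ■

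### 3.2 An LP

Discard empty classes and number the others $1,\dots,m$, so that their largest costs satisfy $W_1\le\dots\le W_m$. A lot, transfer or hub has the class of its item.

A *chain* is a sequence $E=(e_1,\dots,e_k)$ of lots whose classes are strictly decreasing. Its class is that of $e_k$, and $K(E)$ is the ordering cost of the item of $e_k$. The empty chain has class $m+1$ and $K(\emptyset)=0$. A *child* of $E$ is a chain obtained by appending one lot. There are at most $(2NT+1)^m$ chains.

For each chain $E$, the LP has a variable $y_E\ge0$ and a move $a_E$. For $E\ne\emptyset$, the move $a_E$ may use only the last lot of $E$ and transfers of classes below that of $E$. The move $a_\emptyset$ may use only transfers and idle amounts. Let $A_E$ be the sum of $a_{E'}$ over all chains $E'$ that begin with $E$, including $E$ itself. For a cost estimate $\Omega$, the constraints are
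$$y_\emptyset=1,\qquad y_{E'}\le y_E\quad\text{for every child }E'\text{ of }E,\tag{1}$$
$$\varphi_s(A_E)\le y_E,\qquad\psi_j(A_E)\le y_E\quad\text{for all }E,s,j,\tag{2}$$
$$b_g(A_E)=0\quad\text{for }E\ne\emptyset\text{ and every hub }g\text{ of class below that of }E,\tag{3}$$
$$b_g(A_\emptyset)+x_0(g)=0\quad\text{for every hub }g,\tag{4}$$
$$\sum_EK(E)y_E\le2\Omega,\qquad H(x;A_\emptyset)\le\Omega.\tag{5}$$

One should think of $A_E/y_E$ as the last lot of $E$ together with all the reordering of cheaper items that it causes. Constraint (3) says that this reordering is complete. Constraint (2) says that it fits within the capacities when the lot is placed in full.

If $y_E=0$, then $A_E=0$. Indeed, (2) forces all lots of $A_E$ to vanish, and (3) then forces its transfers to vanish, from the last hub of each item backwards.

The feasibility of the LP is not immediate. A cheap lot of $x^*$ may receive units displaced by many expensive lots, and (5) must pay for it only once. The proof shares such a lot proportionally. This is possible because each lot draws from a single hub.

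**Lemma 3.3** *If $\Omega\ge\mathrm{OPT}$, then (1)–(5) is feasible, for every schedule $x$ and every choice of checkpoints.*

**Proof:** Let $v^*$ be the move of Lemma 3.2. Let $V_g$ be the part of $v^*$ formed by the lots and the transfer that draw from $g$, and let $n^*_g$ be the amount they draw. A hub with $n^*_g=0$ receives nothing, by balance, so we ignore such hubs. Let $P_{gg'}$ be the amount that $V_g$ delivers to $g'$, divided by $n^*_g$. Let $P_\ell$ be the restriction of $P$ to the hubs of class below $\ell$.

For nonnegative row vectors $n$ and $\sigma$ on these hubs, call $n$ an *$\ell$-response* to the supply $\sigma$ if $n=\sigma+nP_\ell$. Put $M(n)=\sum_g(n_g/n^*_g)V_g$. Then $b_g(M(n))=-\sigma_g$ at all hubs of class below $\ell$. By balance, $n^*$ is an $(m+1)$-response to the supply formed by the shortage and the deliveries of the idle amounts.

We use the following fact. Suppose $0\le\sigma\le\sigma'$, and $n'$ is an $\ell$-response to $\sigma'$. Iterating $n'=\sigma'+n'P_\ell$ shows that
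$$\rho_\ell(\sigma):=\sum_{k\ge0}\sigma P_\ell^k\le n'.$$
Thus $\rho_\ell(\sigma)$ is an $\ell$-response to $\sigma$ that depends linearly on $\sigma$. Moreover, $n'-\rho_\ell(\sigma)$ is an $\ell$-response to $\sigma'-\sigma$.

Let $e$ be a positive lot of $v^*$, of class $\ell$. Let $v_e$ be the corresponding part of $v^*$, and let $\sigma^e$ be its deliveries to the hubs of class below $\ell$. The restriction of $n^*$ to these hubs is an $\ell$-response to a supply that is at least $\sigma^e$. So we may define
$$F_e=v_e+M(\rho_\ell(\sigma^e)).$$
We have $F_e\le v^*$ componentwise, and $b_g(F_e)=0$ at all hubs of class below $\ell$.

*Claim.* If $n\le n^*$ is an $\ell$-response to some supply, then $M(n)=\tau+\sum_e\theta_eF_e$. Here $\tau$ consists of transfers of classes below $\ell$, the sum is over the positive lots of classes below $\ell$, and $0\le\theta_e\le1$.

We use induction on $\ell$; for $\ell=1$ there is nothing to prove. For a lot $e$ of class $\ell-1$ that draws from $g$, put $\theta_e=n_g/n^*_g$. Let $n'$ be the restriction of $n$ to the classes below $\ell-1$. It is an $(\ell-1)$-response to a supply that is at least $\sum_e\theta_e\sigma^e$, where $e$ ranges over the lots of class $\ell-1$. Hence
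$$n''=n'-\sum_e\theta_e\rho_{\ell-1}(\sigma^e)$$
is an $(\ell-1)$-response, and $n''\le n^*$. Now $M(n)$ is the sum of $\sum_e\theta_eF_e$, of $M(n'')$, and of transfers of class $\ell-1$. Applying the induction hypothesis to $n''$ proves the claim.

Apply the claim to $n^*$ and to each $\rho_\ell(\sigma^e)$. This gives
$$v^*=a_\emptyset+\sum_e\theta_eF_e,\qquad F_e=v_e+\tau_e+\sum_{e'\text{ of lower class}}\theta_{ee'}F_{e'},$$
where all coefficients lie in $[0,1]$, and $a_\emptyset$ consists of transfers and idle amounts. For a chain $E=(e_1,\dots,e_k)$ of positive lots, set
$$y_E=\theta_{e_1}\theta_{e_1e_2}\cdots\theta_{e_{k-1}e_k},\qquad a_E=y_E(v_{e_k}+\tau_{e_k}).$$
Set $y_\emptyset=1$, and set all remaining variables to zero. Then $A_E=y_EF_{e_k}$ and $A_\emptyset=v^*$, which gives (1)–(4).

Comparing the quantity of a positive lot $e$ on the two sides of $A_\emptyset=v^*$ shows that the $y_E$ of the chains ending in $e$ sum to 1. Together with Lemma 3.2, this gives (5). ■

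## 4 The Top-Down Rounding Algorithm

Each round of the algorithm has two phases. Phase I turns an LP solution into a move with few setups. Phase II applies the move and adds checkpoints. Both the analysis and the algorithm rest on a sparsification lemma, which we prove first.

### 4.1 Sparsification

We use the following result.

**Theorem 4.1 (Lovett and Meka [14, Theorem 4])** *Let $\xi^0\in[-1,1]^n$ and $0<\delta<0.1$. Let the vectors $v_r\in\mathbb R^n$ and the thresholds $\beta_r\ge0$ satisfy $\sum_r\exp(-\beta_r^2/16)\le n/16$. A randomized algorithm, polynomial in $n$, $1/\delta$ and the number of vectors, finds with probability at least $0.1$ a point $\xi\in[-1,1]^n$ such that $|\langle\xi-\xi^0,v_r\rangle|\le\beta_r\|v_r\|_2$ for all $r$, and $|\xi_a|\ge1-\delta$ for at least $n/2$ indices $a$.*

Success can be checked, so we repeat this algorithm until it succeeds.

**Lemma 4.2** *There is a constant $c_0$ with the following property. We are given $p\in[0,1]^n$, $k$ linear forms, and $M$ row vectors $\pi_r\in[0,1]^n$ with $\pi_r\cdot p\le\mu$. Let $\nu=k+M+2$ and $0<\eta\le1$, and suppose $\mu\ge c_0\eta^{-2}\ln^3\nu$. Then one can find in expected polynomial time a vector $p'\in[0,1]^n$ such that*

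1. *each of the $k$ forms has the same value at $p'$ as at $p$;*
2. *$\pi_r\cdot p'\le\pi_r\cdot p+\eta\mu$ for every $r$;*
3. *at most $17(k+2)$ coordinates of $p'$ lie in $(0,1/8)$.*

**Proof:** First pass to a basic solution that has the same values of the forms and the rows. At most $\nu$ of its coordinates are fractional, and only these will change.

Call a coordinate *active* if it lies in $(1/\nu,1/8)$. Suppose that there are $n'\ge16(k+2)$ active coordinates, with current values $\bar p_a$. Substitute $p_a=4\bar p_a(1+\xi_a)$. The current point corresponds to $\xi^0_a=-3/4$, and every $\xi\in[-1,1]^{n'}$ gives values in $[0,1]$.

Apply Theorem 4.1 with $\delta=1/\nu$, which is below $0.1$ because $\nu\ge n'\ge32$. Use the threshold 0 for the $k$ forms and for $\sum_a\xi_a$. Use the threshold $4\sqrt{\ln\nu}$ for the rows. The hypothesis holds since $k+1+M/\nu\le n'/16$.

We have $\sum_a(1+\xi_a)=n'/4$, so at most $n'/4$ coordinates have $\xi_a\ge1-\delta$. Hence at least $n'/4$ coordinates have $\xi_a\le-1+\delta$. Their new values are below $1/\nu$, so they cease to be active. Inactive coordinates are not changed, and therefore after $O(\ln\nu)$ such steps fewer than $16(k+2)$ coordinates are active.

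As long as the value of row $r$ is at most $2\mu$, its squared norm in the variables $\xi$ is
$$\sum_a16\pi_{ra}^2\bar p_a^2\le2\sum_a\pi_{ra}\bar p_a\le4\mu.$$
So one step changes the row by at most $8\sqrt{\mu\ln\nu}$. For large $c_0$, the total change is at most $\eta\mu-1$. By induction the row indeed stays below $2\mu$.

Finally, the coordinates in $(0,1/\nu]$ have sum at most 1. Replace them by a nonnegative basic solution that preserves the $k$ forms and this sum. At most $k+1$ of them remain positive, and each row grows by at most 1. ■

### 4.2 Phase I: Rounding the chains

Let $\alpha=\lceil c_1m^2\log_2^3(2NT)\rceil$ for a sufficiently large constant $c_1$. Let $\Gamma=\sum_iK^i|G_i|$ be the total weight of the checkpoints.

**Lemma 4.3** *From a solution of (1)–(5) one can compute, in expected time $(2NT)^{O(m)}$, a move $v$ and numbers $z_{is}\ge0$ such that*

1. *$v$ is balanced, $\varphi_s(v)\le2$, $\psi_j(v)\le2$ and $H(x;v)\le\Omega$;*
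2. *$u_{js}\le z_{is}d_j$ for every demand point $j$ of item $i$ and every period $s$ local for $j$, and $\sum_{i,s}K^iz_{is}\le2\Omega$;*
3. *the setups used by $v$ cost at most $16\alpha\Omega+51m\lambda\Gamma$.*

**Proof:** We maintain a list of *entries* $(E,\omega)$ with $y_E>0$ and $0\le\omega\le1/\alpha$. Each entry is *open* or *expanded*. The current move $v$ and the current *charge* $\kappa$ are
$$v=\sum_{\text{expanded}}\omega\frac{a_E}{y_E}+\sum_{\text{open}}\omega\frac{A_E}{y_E},\qquad
\kappa=\sum_{\text{expanded}}\omega K(E)+\sum_{\text{open}}\frac{\omega}{y_E}\sum_{E'\text{ begins with }E}K(E')y_{E'}.$$

To expand an open entry $(E,\omega)$, mark it as expanded and create an open entry $(E',\omega y_{E'}/y_E)$ for each child $E'$ with $y_{E'}>0$. This changes neither $v$ nor $\kappa$. By (1), the new weights are at most $1/\alpha$.

Start with $\alpha$ copies of $(\emptyset,1/\alpha)$ and expand them. Then $v=A_\emptyset$ and $\kappa\le2\Omega$. For $\ell=m,\dots,1$, perform the following stage.

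Apply Lemma 4.2 to the vector of values $\alpha\omega$ of the open entries of class $\ell$. The forms are the contributions of these entries to $\kappa$, to $H(x;v)$, and to $b_g(v)$ for all hubs $g$ of class at least $\ell$. The rows are their contributions to $\alpha\varphi_s(v)$ and $\alpha\psi_j(v)$. By (2), the coefficients of the rows lie in $[0,1]$. Take $\mu=2\alpha$ and $\eta=1/(2m)$. There are $O(NT)$ forms and rows, so the choice of $\alpha$ meets the condition on $\mu$. Replace the weights by the new ones, delete the entries of weight zero, and expand the remaining entries of class $\ell$.

*Part 1.* Each stage preserves $\kappa$ and $H(x;v)$. It preserves the balance at the hubs of class at least $\ell$ by construction, and at the other hubs by (3). Each $\varphi_s(v)$ and $\psi_j(v)$ starts at no more than 1 and grows by at most $\eta\mu/\alpha=1/m$ per stage. These values therefore never exceed 2, which also justifies the choice $\mu=2\alpha$.

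*Part 2.* At the end all entries are expanded, so $\sum\omega K(E)=\kappa\le2\Omega$. Let $z_{is}$ be the total weight of the entries whose chain ends in the local lot $(i,s)$. By (2), each move $a_E/y_E$ contains at most $d_j$ units for demand point $j$. This gives Part 2.

*Part 3.* Every positive lot of $v$ is the last lot of some entry. The entries with $\omega\ge1/(8\alpha)$ have total cost $\sum K(E)\le8\alpha\kappa\le16\alpha\Omega$.

Let $k_\ell\ge2$ be the number of hubs of class at least $\ell$. Stage $\ell$ has $k_\ell+2$ forms, so it leaves at most $17(k_\ell+4)\le51k_\ell$ entries with $0<\omega<1/(8\alpha)$. Each of them costs at most $W_\ell$. Every item of class at least $\ell$ has cost at least $W_\ell/\lambda$, so $W_\ell k_\ell\le\lambda\Gamma$. Summing over $\ell$ gives Part 3.

There are never more than $\alpha$ entries per chain, which gives the time bound. ■

Constraint (3) is what makes Part 3 possible. The stage of class $\ell$ needs no conservation constraint at the cheaper hubs, however numerous they are.

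### 4.3 Phase II: Updating the schedule

Let $x^0$ be the schedule that places all demand in period 0. Let $R$ be the least positive integer such that $(3/4)^RU(x^0)\le1/2$ and $(3/4)^RH(x^0)\le1/2$. Then $R=O(L)$.

The algorithm maintains a set of *purchased* setups. Let $\mathcal X_r$ be the polytope of schedules $x$ that use only purchased setups and period 0, and that satisfy
$$U(x)\le(3/4)^rU(x^0),\qquad H(x)\le(3/4)^rH(x^0)+\Omega,\qquad\text{local service of }j\le\frac{r\,d_j}{4R}\ \text{ for all }j.$$
Here both the purchased setups and the checkpoints are those at the end of round $r$.

**The Algorithm – Summary:**

1. **Initialization:** Set $\Omega=\sum_iK^i$.
2. **Start:** Set $x=x^0$ and $G_i=\{0,T\}$ for all $i$. No setup is purchased.
3. **Rounds:** For $r=1,\dots,R$:
   - (i) Solve (1)–(5). If it is infeasible, double $\Omega$ and go to Step 2.
   - (ii) Compute $v$ and $z$ by Lemma 4.3, and purchase the setups of $v$.
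   - (iii) Add $s$ to $G_i$ whenever $\lfloor R\sum_{t\le s}z_{it}\rfloor>\lfloor R\sum_{t<s}z_{it}\rfloor$.
   - (iv) Replace $x$ by a vertex of $\mathcal X_r$.
4. **Output:** Return a plan of minimum variable cost among those that use only purchased setups.

**Lemma 4.4** *The polytope $\mathcal X_r$ in Step 3(iv) is nonempty. Moreover, $\Gamma\le4R^2\Omega$ throughout.*

**Proof:** Initially $x^0\in\mathcal X_0$. Suppose that $x\in\mathcal X_{r-1}$ at the start of round $r$. By Lemma 4.3, Lemma 3.1 applies to $x$ and $v$ with the old checkpoints. It gives a schedule $x'$ that satisfies the bounds on $U$ and $H$ in $\mathcal X_r$.

Consider a demand point $j$ of item $i$ after Step 3(iii). Its local periods form an interval without checkpoints, so the sum of $z_{is}$ over them is less than $1/R$. These periods were also local for $j$ before the step. By Lemmas 3.1 and 4.3, the local service of $j$ in $x'$ is at most
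$$\frac{(r-1)d_j}{4R}+\frac14\cdot\frac{d_j}{R}=\frac{r\,d_j}{4R}.$$
Hence $x'\in\mathcal X_r$.

Step 3(iii) adds at most $R\sum_sz_{is}$ checkpoints for item $i$. It therefore increases $\Gamma$ by at most $2R\Omega$. Initially $\Gamma=2\sum_iK^i\le2\Omega$, and there are $R$ rounds. ■

**Proof of Theorem 1.1:** By Lemma 3.3, $\Omega$ is doubled only when $\Omega<\mathrm{OPT}$. So there are $O(L)$ restarts, and in the last run $1\le\Omega\le2\,\mathrm{OPT}$.

After round $R$ we have $U(x)\le1/2$ and $H(x)\le2\Omega$. The schedules that use only purchased setups and period 0 form a transportation polytope with integer data. Thus $x$ is a convex combination of integral schedules of this kind. An integral schedule with positive shortage has shortage at least 1, so those without shortage have total weight at least $1/2$. Variable costs are nonnegative, so one of them has variable cost at most $4\Omega$. Hence Step 4 returns a plan of variable cost at most $4\Omega$.

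By Lemmas 4.3 and 4.4, the purchased setups cost at most
$$R\,(16\alpha\Omega+204\,m\lambda R^2\Omega)=O(m^2L^4+\lambda mL^3)\cdot\mathrm{OPT}.$$

The coefficients of $\mathcal X_r$ have polynomial encoding length, and hence so do its vertices. Consequently every LP that the algorithm solves has size $(2NT)^{O(m)}L^{O(1)}$. The time bound follows. ■

## 5 Joint Ordering Costs

We now let $K^0\ge0$ be arbitrary, and assume $C_s=C$ and $c_{is}=0$. The cost of serving a demand point is then non-increasing in the period of the order.

We combine two solutions, each of which ignores one feature of the problem. The recombination of relaxed solutions is in the spirit of [10]. The first solution, $x^1$, is the plan given in Theorem 1.2. It respects the capacity but may use too many periods. The second, $x^2$, is a 2-approximate solution of the uncapacitated JRP with the same costs, computed by the polynomial algorithm of [12]. Its cost is at most $2\,\mathrm{OPT}$.

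Call item $i$ *heavy* if $K^i>K^0$, and *light* otherwise. Heavy items will be ordered exactly as in $x^1$. Let $S_H$ be the set of periods that they use there. Then $K^0|S_H|\le Z$.

**Choosing the periods.** If $x^2$ orders $Q_s$ units of light items in period $s$, create $n_s=\lceil Q_s/C\rceil$ *tokens* at $s$. We make two independent passes over the tokens. In the first pass, each token in turn claims the earliest period at or after its own that is outside $S_H$ and not yet claimed in this pass, if there is one. In the second pass, each token likewise claims the latest such period at or before its own.

Let $S$ consist of $S_H$ and all claimed periods. Let $S_2$ be the set of periods used by $x^2$, and let $D$ be the total demand. Then
$$|S|\le|S_H|+2|S_2|+2D/C.\tag{6}$$

**Assigning the light demands.** Split each light demand into *pieces*, so that each piece is ordered in a single period of $x^1$ and in a single period of $x^2$. The *window* of a piece is the interval of periods between these two, inclusive. Anywhere in its window the piece is on time, and its holding cost is at most the sum of its holding costs in $x^1$ and $x^2$.

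**Lemma 5.1** *The pieces can be assigned fractionally to periods of $S$ within their windows, using only the capacity left by the heavy items.*

**Proof:** Since windows are intervals, Hall's condition needs to be checked only for intervals $J$. We compare the pieces whose windows lie in $J$ with the free capacity of $S\cap J$.

If $J\subseteq S$, then $x^1$ orders all these pieces in $J$, together with the heavy items. So they fit.

Otherwise choose $t\in J\setminus S$. The period $t$ is outside $S_H$ and is never claimed, so it has no token. Every token in $J$ before $t$ claims, in the first pass, a period of $J$ before $t$. Every token in $J$ after $t$ claims, in the second pass, a period of $J$ after $t$. These periods are distinct and contain no heavy item. So the free capacity of $S\cap J$ is at least $C\sum_{s\in J}n_s\ge\sum_{s\in J}Q_s$. This suffices, because $x^2$ orders all the pieces in question in $J$. ■

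**Proof of Theorem 1.2:** It remains to make the assignment of Lemma 5.1 use few setups. For each light item, list in time order the periods of its setups in $x^1$ and in $x^2$. A period used by both solutions is listed twice. A *segment* of the item is the closed interval between two consecutive members of this list. Every window is a union of segments of its item.

Whenever Lemma 5.1 assigns part of a piece to a period, put that part in a segment that contains the period and lies inside the window of the piece. This gives a feasible solution of a transportation problem from the segments to the periods of $S$, in which each segment may use only its own periods. Replace it by a basic solution, and distribute the contents of each segment proportionally. Every piece remains inside its window.

The support of a basic solution is a forest. Root each of its nontrivial trees at a period. Every edge then joins either a segment or a period to its parent. Charge an edge of the first kind to its segment. Charge an edge of the second kind to its period, at cost at most $K^0$, since the item is light. An item has fewer segments than it has setups in $x^1$ and $x^2$ together. So the light setups cost at most their cost in $x^1$ and $x^2$, plus $K^0|S|$.

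The joint costs add at most another $K^0|S|$. Let $Z_2$ be the item ordering and holding cost of $x^2$. By (6), the total cost is at most
$$Z+Z_2+2K^0|S|\le3Z+\big(Z_2+4K^0|S_2|\big)+4K^0D/C.$$
The middle term is at most four times the cost of $x^2$, and hence at most $8\,\mathrm{OPT}$. Every plan uses at least $D/C$ periods, so the last term is at most $4\,\mathrm{OPT}$. ■

**Proof of Corollary 1.3:** Consider setting (a), and let $K^{\max}=\max_iK^i$. Raise every item cost to at least $K^{\max}/(NT)$, and scale the costs back to integers. This changes $L$ by a constant factor. Before scaling, it adds at most $K^{\max}\le\mathrm{OPT}$ to the cost of any plan. The item costs now fall into $m$ classes with $\lambda=(NT)^{1/m}$, and Theorem 1.1 applies.

In setting (b), apply this result with the joint cost set to zero, which does not increase the optimum. Then apply Theorem 1.2. ■

## 6 Conclusions

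We have shown that capacitated lot-sizing with arbitrary time-independent item ordering costs and additive holding costs can be approximated within $O(\log^6(NTB))$ in quasi-polynomial time, without violating any capacity. With uniform capacity and no per-unit ordering costs, the same holds in the presence of a time-independent joint cost. By Theorem 1.1, a polylogarithmic ratio is attained in polynomial time whenever the item costs take a bounded number of values.

Several questions remain open. We do not obtain a polylogarithmic ratio in polynomial time for arbitrary item costs, and our ratios depend on $\log B$. Theorem 2.1 uses per-unit ordering costs, so a constant ratio may be possible without them. Finally, our results do not cover the time-dependent joint costs or the non-additive holding costs of [11], or a joint cost together with non-uniform capacities. Lemma 3.3 relies on each paid decision drawing from a single hub, and these extensions do not seem to have that property.
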